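# Compact strong linearizations for binary quadratic programs with linear constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We call a linearization of a binary quadratic program (BQP) *strong* if its linear relaxation implies the inequalities of the "standard linearization". Inductive linearizations often have few constraints, but they have been proven strong only for unit coefficients and a right hand side of one or, in a special case, two. We ask how many constraints strength requires in general. Each product may be replaced by a sum of non-negative variables that are binary on feasible solutions, and variable bounds are not counted.

Our bounds involve a number $\Phi$ that is computed by linear programming after *squaring* all coefficients and right hand sides. Every BQP with $n$ variables, each occurring in at most $\Delta$ linear constraints, has a strong linearization of polynomial size with $O(\Delta^2\Phi\log^3 n)$ constraints. Conversely, consider any packing problem without identically vanishing products in which each constraint is a set packing constraint or has no coefficient above half its right hand side. Then every strong linearization of polynomial size has $\Omega(\Phi/(\Delta^2\log^3 n))$ constraints. For bounded $\Delta$, this determines the optimum of each such instance up to logarithmic factors. For all products under a cardinality constraint with right hand side $k\ge2$, it is $n\min\{n,k^2\}$ up to such factors.

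**Keywords** Binary quadratic programming · Linearization · Extended formulations · Perfect hashing · Rank bounds

**Mathematics Subject Classification** 90C05 · 90C09 · 90C11 · 90C20

## 1 Introduction

We consider binary quadratic programs (BQPs) of the form

$$\min\ \sum_{\{i,j\}\in P} q_{ij}x_ix_j+c^Tx\quad\text{s.t. } x\in X\subseteq\{0,1\}^n,$$

where $X$ is described by linear and possibly quadratic constraints. Let $N:=\{1,\dots,n\}$. The set $P\neq\emptyset$ consists of all pairs of distinct indices whose product occurs anywhere in the problem, and $N_i:=\{j\mid\{i,j\}\in P\}$.

We fix a set $K$ of linear inequalities that are valid for $X$, typically those of the given formulation. An equation may contribute either or both of its inequalities. After complementing variables with negative coefficients, these inequalities read

$$\sum_{j\in I_\kappa}a_{\kappa j}\,\tilde x_{\kappa j}\le b_\kappa\qquad\text{for all }\kappa\in K,\tag{1}$$

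where $\tilde x_{\kappa j}$ is $x_j$ or $1-x_j$. We assume $0<a_{\kappa j}\le b_\kappa$, since a larger coefficient fixes its variable. Put $\alpha_{\kappa j}:=a_{\kappa j}/b_\kappa$ for $j\in I_\kappa$, and $\alpha_{\kappa j}:=0$ otherwise. Let $\Delta\ge1$ bound the number of sets $I_\kappa$ that contain any one index. Logarithms are to base two.

The "standard linearization" (Glover and Woolsey 1974; McCormick 1976) replaces each product by a variable $y_{ij}\ge0$ subject to

$$y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge x_i+x_j-1.\tag{2}$$

Liberti (2007) showed that assignment constraints allow for far fewer than these $3|P|$ constraints; see also Mallach (2018). The inductive linearization of Mallach (2021a) extends the idea to arbitrary linear constraints, which it multiplies by selected variables.

Ideally, one saves constraints and still implies (2) at fractional points. Mallach proves this for unit coefficients and right hand side one. He also proves it for unit-coefficient equations with right hand side two that are multiplied by exactly their own variables. His Remark 2 explains that the arguments fail beyond these cases, and links the loss of strength to the ratio of the right hand side to the coefficients. This leaves open whether compactness and strength can be combined for general constraints, by any technique.

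We show that they can, and that the price is the *square* of this ratio. For $J\subseteq N$, define

$$\nu(J):=\max\Big\{\sum_{j\in J}\xi_j\ \Big|\ \sum_{j\in J}\alpha_{\kappa j}^2\,\xi_j\le1\ \text{ for all }\kappa\in K,\ \ \xi\in[0,1]^J\Big\},\tag{3}$$

and let

$$\Phi:=\sum_{i\in N}\nu(N_i).$$

We allow each product to be replaced by a sum of non-negative variables that are binary on feasible solutions. As usual, variable bounds are not counted as constraints. In this model, we prove the following.

- Every BQP has a linearization of polynomial size that implies (2) and has $O(\Delta^2\Phi\log^3n)$ constraints. A randomized polynomial-time algorithm finds one.
- For every *regular packing problem*, each linearization of polynomial size that implies (2) has $\Omega(\Phi/(\Delta^2\log^3n))$ constraints. Regularity means that no product vanishes identically, and that each constraint is a set packing constraint or has no coefficient above half its right hand side.
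- For packing problems in which all products occur and all $\alpha_{\kappa j}$ are at most $1/(2\log(4|K|))$, the optimum is $\Phi$ up to logarithmic factors, regardless of $\Delta$.

These bounds hold instance by instance. For all products under $\sum_jx_j\le k$ with $k\ge2$, they give $n\min\{n,k^2\}$ up to logarithmic factors. Substantial savings thus extend far beyond $k=2$, and they end at about $k=\sqrt n$. For $k\ge3$, they require products to be split into several variables. We also determine the necessary number of these variables up to logarithmic factors.

Section 2 defines the model and discusses earlier work. The construction is given in Sect. 3 and automated in Sect. 4. Section 5 proves the lower bounds, Sect. 6 treats examples, and Sect. 7 lists the remaining questions. The appendix supplies the required hash families.

## 2 Strong linearizations and related methods

**Definition 1** Let $T_{ij}$, $\{i,j\}\in P$, be finite and not necessarily disjoint sets with union $T$. Consider a finite system of linear equations and inequalities with real coefficients, together with bounds on single variables. Its variables are $x$, the *linearization variables* $w_t$, $t\in T$, which have lower bound zero, and any number of further variables $v$. Abbreviate

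$$y_{ij}:=\sum_{t\in T_{ij}}w_t .$$

The system is a *strong linearization* if it meets the following two conditions.

**Condition A** *Every $x\in X$ extends to a solution $(x,w,v)$ in which $w$ is binary and $y_{ij}=x_ix_j$ for all $\{i,j\}\in P$.*

**Condition B** *Every real solution satisfies (2) for all $\{i,j\}\in P$.*

By Condition B, $y_{ij}=x_ix_j$ whenever $x$ is binary, so no new integer variables are needed. The standard linearization, the first level of the reformulation-linearization technique (RLT; Adams and Sherali 1986), and the inductive linearizations that imply (2) all fit the definition with $|T_{ij}|=1$.

Some limit on the number of variables is needed. With one variable per point of $X$, a total of $n+1$ equations always suffices. Even for a cardinality constraint, however, this takes $\binom nk$ or more variables.

A different line of work tailors a small linearization to a given objective function so that it attains a prescribed root bound (Adams et al. 2004; Punnen and Kaur 2024). Like the strength theorems of Mallach (2021a), Condition B asks for more. It guarantees the standard inequalities for every objective, within quadratic constraints, and at every node of a branch-and-bound tree. For computational experience with inductive linearizations, see Mallach (2021b).

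Our proofs use several known ideas. Kaibel et al. (2012) employed perfect hash families in extended formulations of cardinality-restricted polytopes. The families used here follow the two-level hashing of Fredman et al. (1984) and the splitters of Naor et al. (1995).

The lower bound starts from Farkas certificates, as in Yannakakis (1991). Extension complexity, however, counts non-negativity bounds and ignores equations, so its lower bounds do not apply to our measure. Our rank estimate uses the trace inequality known from perturbed identity matrices (see Alon 2009). A quadratic dependence on $k$ is also familiar from cover-free families (see Füredi 1996) and from rectangle coverings for neighborly polytopes (Fiorini et al. 2013). Those results bound a number of sets, whereas we have to bound the rank of a real matrix.

## 3 Lifted inductive linearization

The idea is to turn a constraint that admits $k$ ones into assignment constraints, by splitting its support into parts with at most a single one each. No fixed splitting into few parts works for all solutions. We therefore let the splitting depend on the solution and draw its parts from a small fixed family.

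**Definition 2** A family $\mathcal C$ of non-empty subsets of $J\subseteq N$, called *cells*, is *$k$-resolving* if, for every $S\subseteq J$ with $|S|\le k$, some subfamily partitions $J$ into cells that contain at most one element of $S$ each.

For example, $\{J\}$ is 1-resolving, and the sets obtained by fixing one binary digit of the index form a 2-resolving family. The following lemma is proven in the appendix.

**Lemma 1** *For all $J\subseteq N$ and $k\ge1$, there is a $k$-resolving family on $J$ with $O(\min\{k,n\}^2\log^3n)$ cells. A randomized polynomial-time construction yields such families for all $J$ and $k$ simultaneously with probability at least $1-1/n$.*

A *block* is a set $J\subseteq N$ together with a reference vector $r^J\in\{0,1\}^J$ and a *capacity* $k_J\ge1$, such that every $x\in X$ differs from $r^J$ in at most $k_J$ positions of $J$. For instance, any non-empty $J\subseteq I_\kappa$ is a block of capacity $\lfloor1/\min_{j\in J}\alpha_{\kappa j}\rfloor$, where $r^J$ sets all $\tilde x_{\kappa j}$ to zero.

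Let $\mathcal J$ be a collection of blocks, each equipped with a $k_J$-resolving family $\mathcal C_J$. For each $i\in N$, select blocks $\mathcal J_i\subseteq\mathcal J$ to be multiplied by $x_i$. The only requirement is

$$N_i\subseteq\bigcup_{J\in\mathcal J_i}J\qquad\text{for all }i\in N.\tag{4}$$

This corresponds to the first two consistency conditions of Mallach (2021a), imposed only on $P$.

A *pattern* of $J$ is a pair $\omega=(C,\gamma)$ in which $C\in\mathcal C_J$ and $\gamma\in\{0,1\}^C$ differs from $r^J|_C$ in at most one position. For $i\in J$ and $a\in\{0,1\}$, let $\Omega_J(i,a)$ be the set of patterns with $i\in C$ and $\gamma_i=a$. Write $\Omega_J(i,*)$ for the disjoint union of $\Omega_J(i,0)$ and $\Omega_J(i,1)$.

To each $\{i,j\}\in P$ with $i<j$, assign an ordered pair of blocks $(J,J')$ with $i\in J\in\mathcal J_j$ and $j\in J'\in\mathcal J_i$. This is possible by (4). For each ordered pair that is used, introduce variables $w^{JJ'}_{\omega\omega'}\ge0$, one for every pattern $\omega$ of $J$ and $\omega'$ of $J'$. All products assigned to $(J,J')$ share these variables. For such a product, abbreviate

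$$y_{ij}^{aa'}:=\sum_{\omega\in\Omega_J(i,a)}\ \sum_{\omega'\in\Omega_{J'}(j,a')}w^{JJ'}_{\omega\omega'}\qquad\text{for }a,a'\in\{0,1,*\}.$$

We replace $x_ix_j$ by $y_{ij}:=y^{11}_{ij}$ and impose

$$y_{ij}^{1*}=x_i,\qquad y_{ij}^{*1}=x_j,\qquad y_{ij}^{**}=1.\tag{5}$$

Variables that occur in no $y_{ij}$ are further variables in the sense of Definition 1. The system (5) has $3|P|$ equations, but its rank can be much smaller.

**Theorem 2** *Suppose that (4) holds and that each index lies in at most $D$ blocks of $\mathcal J$. Then any maximal linearly independent subsystem of (5) is a strong linearization, and it has at most*

$$3D\sum_{i\in N}\sum_{J\in\mathcal J_i}\big(|\mathcal C_J|+1\big)$$

*equations.*

**Proof** The subsystem has the same solutions as (5), so it suffices to verify Conditions A and B for (5).

Let $x\in X$. For each block $J$, choose a partition into cells each of which contains at most one position where $x$ differs from $r^J$. Call $(C,\gamma)$ *active* if $C$ belongs to this partition and $\gamma=x|_C$. For $i\in J$, exactly one pattern in $\Omega_J(i,*)$ is active, and it lies in $\Omega_J(i,x_i)$. Set $w^{JJ'}_{\omega\omega'}=1$ if both patterns are active, and zero otherwise. Then (5) holds and $y_{ij}=x_ix_j$, which is Condition A.

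Every non-negative solution of (5) satisfies

$$x_i-y_{ij}=y^{10}_{ij}\ge0,\qquad x_j-y_{ij}=y^{01}_{ij}\ge0,\qquad 1-x_i-x_j+y_{ij}=y^{00}_{ij}\ge0.$$

This is Condition B.

To bound the rank, fix $i$, $J$ and $J'$, and consider the products $\{i,j\}$ with $i<j$ that are assigned to $(J,J')$. For $C\in\mathcal C_{J'}$, let $W_C$ be the sum of all $w^{JJ'}_{\omega\omega'}$ such that $\omega\in\Omega_J(i,1)$ and $\omega'$ has cell $C$. This linear form does not depend on $j$, and

$$y^{1*}_{ij}-x_i=\sum_{C\in\mathcal C_{J'}:\,j\in C}W_C-x_i .$$

Hence the first equations of these products span a space of dimension at most $|\mathcal C_{J'}|+1$. We have $J'\in\mathcal J_i$, and there are at most $D$ blocks $J$ containing $i$. So all first equations together have rank at most $D\sum_i\sum_{J'\in\mathcal J_i}(|\mathcal C_{J'}|+1)$.

The same argument applies to the third equations, with $\Omega_J(i,*)$ and the constant one in place of $\Omega_J(i,1)$ and $x_i$. It applies to the second equations after exchanging the roles of the two factors. □

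In particular, every inductive linearization has a strong counterpart.

**Corollary 3** *Consider an inductive linearization that multiplies each constraint $\kappa\in K$ by the variables indexed by $M_\kappa$ and satisfies the consistency conditions of Mallach (2021a). Let $\rho_\kappa:=b_\kappa/\min_{j\in I_\kappa}a_{\kappa j}$. Then there is a strong linearization of polynomial size with*

$$O\Big(\Delta\log^3n\sum_{\kappa\in K}|M_\kappa|\,\rho_\kappa^2\Big)$$

*equations.*

**Proof** The consistency conditions provide, for every $i$ and $j\in N_i$, some $\kappa$ with $j\in I_\kappa$ and $i\in M_\kappa$. Hence the blocks $I_\kappa$ with capacities $\lfloor\rho_\kappa\rfloor$ and the selections $\mathcal J_i:=\{I_\kappa\mid i\in M_\kappa\}$ satisfy (4). Apply Theorem 2 and Lemma 1. □

## 4 Choosing the blocks automatically

By Sect. 3, multiplying a block by a variable costs about $k_J^2$ equations. It remains to cover each $N_i$ cheaply by blocks, and the dual of (3) shows how.

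**Theorem 4** *Every BQP with valid inequalities (1) has strong linearizations with*

(a) *$O(\Delta^2\,\Phi\log^3n)$ equations, and*

(b) *$O(n\,\nu(N)\log^5n)$ equations, respectively.*

*Their coefficients are in $\{0,\pm1\}$, and their number of variables is bounded by a fixed polynomial in $n$. For rational data, a randomized polynomial-time algorithm outputs such linearizations with probability at least $1-1/n$.*

**Proof** Let $\mathcal J$ consist of the singletons, with capacity one, and the non-empty sets

$$J_{\kappa,e}:=\{j\in I_\kappa\mid2^{-e-1}<\alpha_{\kappa j}\le2^{-e}\},\qquad\kappa\in K,\ e=0,1,2,\dots,$$

with capacity $2^{e+1}$. Each index lies in at most $\Delta+1$ of these blocks. By duality, for every $U\subseteq N$ there are $\pi,\pi'\ge0$ with

$$\sum_{\kappa\in K}\pi_\kappa+\sum_{j\in U}\pi'_j=\nu(U),\qquad\sum_{\kappa\in K}\alpha_{\kappa j}^2\pi_\kappa+\pi'_j\ge1\quad\text{for all }j\in U.\tag{6}$$

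(a) Take $U=N_i$. Let $\mathcal J_i$ contain the blocks $J_{\kappa,e}$ with $4^e\le(\Delta+1)\pi_\kappa$ and the singletons $\{j\}$ with $1\le(\Delta+1)\pi'_j$. The inequality for $j$ in (6) has at most $\Delta+1$ non-zero terms. One of them is at least $1/(\Delta+1)$, and the corresponding block belongs to $\mathcal J_i$. So (4) holds.

Summing a geometric series for each $\kappa$ gives

$$\sum_{J\in\mathcal J_i}k_J^2\le(\Delta+1)\Big(\frac{16}3\sum_\kappa\pi_\kappa+\sum_j\pi'_j\Big)\le6(\Delta+1)\,\nu(N_i).$$

Now apply Theorem 2 with $D=\Delta+1$, and Lemma 1.

(b) Take $U=N$. Since $\sum_\kappa\pi_\kappa\le n$, the terms with $\alpha_{\kappa j}^2<1/(2n)$ contribute at most $1/2$ to each inequality in (6). Give weight $2\cdot4^{-e}\pi_\kappa$ to each $J_{\kappa,e}$ with $4^e\le2n$, and weight $2\pi'_j$ to $\{j\}$. This is a fractional cover of $N$. If block $J$ costs $k_J^2$, its total cost is $O(\nu(N)\log n)$.

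The greedy algorithm finds a cover costing at most $1+\ln n$ times as much as any fractional cover (Chvátal 1979). Shrink the blocks of this cover to a partition of $N$, keeping their capacities, and use this partition as $\mathcal J$ and as every $\mathcal J_i$. Theorem 2 with $D=1$ and Lemma 1 give the bound.

In both cases, at most $|P|$ pairs of blocks are used, and a block has at most $(n+1)|\mathcal C_J|$ patterns. Apart from Lemma 1, the construction requires only linear programming, the greedy algorithm and Gaussian elimination. □

## 5 Lower bounds for strong linearizations

We call the BQP a *packing problem* if $\tilde x_{\kappa j}=x_j$ throughout (1) and $X$ is the set of all binary solutions of (1). It is *regular* if each constraint $\kappa$ has one of two types:

1. All $\alpha_{\kappa j}$ are at most $1/2$.
2. The constraint is $\sum_{j\in I_\kappa}x_j\le1$, and $I_\kappa$ contains no pair of $P$.

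Products inside a set packing constraint vanish and can be deleted. After that, every packing problem with unit coefficients and integral right hand sides is regular.

We call a packing problem *wide* if $K\ne\emptyset$ and all $\alpha_{\kappa j}$ are at most $\bar\alpha:=1/(2\log(4|K|))$. Since $\bar\alpha\le1/4$, wide problems are regular. Put

$$\theta:=\frac1{20}\ \text{ if the problem is wide},\qquad\theta:=\frac1{20\Delta}\ \text{ otherwise}.$$

**Theorem 5** *For a regular packing problem, every strong linearization with at most $\tau$ linearization variables has at least*

$$\frac{\theta^2\,\Phi}{\log^3(8\tau)}$$

*constraints that contain a linearization variable.*

The theorem places no limit on the further variables $v$ or on constraints in $x$ and $v$ alone. In particular, the original constraints may be used free of charge.

For bounded $\Delta$ and polynomial $\tau$, it matches Theorem 4(a) up to a factor $O(\log^6n)$. If $P$ contains all pairs, then $\nu(N_i)\ge\max\{1,\nu(N)-1\}$, and so $\Phi\ge n\,\nu(N)/2$. For wide problems with all products, the theorem therefore matches Theorem 4(b) up to a factor $O(\log^8n)$, for every $\Delta$.

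### 5.1 Certificates of strength

Fix a strong linearization of a regular packing problem. We identify a point of $X$ with its support $S$. The empty set is feasible, and by regularity so is every pair in $P$.

For each $S\in X$, fix one extension as in Condition A, with linearization part $w(S)$. A variable $w_t$ that is zero in all these extensions can be fixed to zero and removed, so we assume that there is none. Define

$$O_t:=\bigcap_{S:\,w_t(S)=1}S,\qquad Z_t:=N\setminus\bigcup_{S:\,w_t(S)=1}S,\qquad F_t:=O_t\cup Z_t .$$

Thus $w_t(S)=1$ forces the variables in $O_t$ to one and those in the disjoint set $Z_t$ to zero. If $t\in T_{ij}$, then $i,j\in O_t$.

Let $A$ be the matrix of the coefficients of $w$ in the constraints. We bound its rank from below.

**Lemma 6** *For all $i\in N$ and $j\in N_i$, the row space of $A$ contains a vector $g^{ij}\in[0,1]^T$ such that $g^{ij}_t=1$ for all $t\in T_{ij}$, and $g^{ij}_t>0$ only if $i\in O_t$ and $j\in F_t$.*

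**Proof** The function $x_i-y_{ij}$ is non-negative on the non-empty solution set. By the affine Farkas lemma (Schrijver 1986, Corollary 7.1h), it is a linear combination of the equations plus a non-negative combination of the slacks of the inequalities, the slacks of the bounds, and the constant one. We write this identity as

$$x_i-y_{ij}=\big(f(x,v)-\mu^TAw\big)+\sum_tu_tw_t+\sum_tu'_t(\beta_t-w_t).\tag{7}$$

Here $f$ is affine, the term in parentheses is non-negative on all solutions, and $u,u'\ge0$. The last sum ranges over the variables $w_t$ that have a finite upper bound $\beta_t$.

Each $\beta_t$ is at least one, and $w(\emptyset)=0$. Evaluating (7) at the extension of the empty set therefore shows that $u'=0$. Put $g^{ij}:=A^T\mu$, and let $\chi$ be the incidence vector of $T_{ij}$. Comparing the coefficients of $w$ in (7) gives $g^{ij}=u+\chi$.

Let $S$ be any feasible set with $w_t(S)=1$, and let $x$ be its incidence vector. Then (7) gives $u_t\le x_i-x_ix_j$, and the definition of $y_{ij}$ gives $\chi_t\le x_ix_j$. Hence

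$$\chi_t\le g^{ij}_t\le x_i .$$

This proves all claims except the one about $j$. If $\chi_t=1$, then $j\in O_t$. If $u_t>0$, then $x_j=0$ for every such $S$, and so $j\in Z_t$. □

Put $\lambda:=\log(2\tau)$ and $L:=\lambda+2=\log(8\tau)$. Call $t$ *short* if $|O_t|\le L$. Let $G^i$ be the matrix with a row for each $j\in N_i$, a column for each short $t$, and entries $g^{ij}_t$. The next lemma allows us to treat each multiplier $i$ separately.

**Lemma 7** $\ \sum_{i\in N}\operatorname{rank}G^i\le L\cdot\operatorname{rank}A$.

**Proof** Let $A'$ consist of the short columns of $A$, and let $T_0$ index a column basis of $A'$. By Lemma 6, $G^i=Y_iA'$ for some matrix $Y_i$. So the columns of $G^i$ indexed by $T_0$ span its column space. Column $t$ of $G^i$ is zero unless $i\in O_t$. Hence

$$\sum_i\operatorname{rank}G^i\le\sum_i|\{t\in T_0\mid i\in O_t\}|=\sum_{t\in T_0}|O_t|\le L\,|T_0|\le L\cdot\operatorname{rank}A.\qquad\square$$

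### 5.2 The number of constraints

We show that convex combinations of the columns of $G^i$ form a matrix with unit diagonal and, in a weighted Euclidean sense, small off-diagonal entries.

Fix $i$ with $N_i\ne\emptyset$ and an optimal solution $\xi$ of (3) for $J=N_i$. Extend $\xi$ by zeros to $N$, and write $\xi(U):=\sum_{j\in U}\xi_j$. For $s\in N_i$, let

$$E_s:=\{s\}\cup\bigcup_{\kappa:\,\alpha_{\kappa s}>1/4}I_\kappa .$$

**Lemma 8** *Let $s\in N_i$, and let $d\ge0$ be supported on $N_i\setminus E_s$ with $\|d\|_2\le1$. Then some short $t\in T_{is}$ satisfies*

$$\sum_{j\in F_t}\sqrt{\xi_j}\,d_j\le\lambda/\theta .$$

**Proof** Let $R$ contain each $j$ independently with probability $p_j:=\theta\sqrt{\xi_j}\,d_j$, and put $S:=R\cup\{i,s\}$. Note that $p_i=p_s=0$ and that all $p_j$ are at most $1/2$.

We first show that $S$ is infeasible with probability less than $1/2$. Put

$$\sigma_\kappa:=\sum_{j\in R}\alpha_{\kappa j},\qquad\eta_\kappa:=\Big(\sum_{j\in I_\kappa}d_j^2\Big)^{1/2}.$$

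Then $\eta_\kappa\le1$ and $\sum_\kappa\eta_\kappa^2\le\Delta$. The Cauchy–Schwarz inequality and (3) give

$$\mathbb E\,\sigma_\kappa=\theta\sum_{j\in I_\kappa}\alpha_{\kappa j}\sqrt{\xi_j}\,d_j\le\theta\,\eta_\kappa .\tag{8}$$

This is where the squared coefficients enter.

Suppose that the problem is wide. A violation of $\kappa$ then requires $\sigma_\kappa>1/2$. Since $e^z\le1+(e-1)z$ on $[0,1]$, independence and (8) give $\mathbb E\,e^{\sigma_\kappa/\bar\alpha}\le e^{(e-1)\theta/\bar\alpha}$. By Markov's inequality,

$$\Pr[\sigma_\kappa>1/2]\le e^{-0.4/\bar\alpha}\le2^{-1/(2\bar\alpha)}=\frac1{4|K|}.$$

So $S$ is infeasible with probability at most $1/4$.

Now suppose that the problem is not wide. Consider one of the at most $2\Delta$ constraints $\kappa$ that contain $i$ or $s$. If $S$ violates it, then there is some $j\in R\cap I_\kappa$, because $\{i,s\}$ is feasible. Since $j\notin E_s$, we have $\alpha_{\kappa s}\le1/4$. If $i\in I_\kappa$, then $I_\kappa$ contains the pair $\{i,j\}\in P$, so $\kappa$ has type 1. In any case $\alpha_{\kappa i}\le1/2$. A violation thus requires $\sigma_\kappa>1/4$, which by (8) has probability at most $4\theta$.

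Any other constraint is violated only if $\sigma_\kappa>1$. In that event

$$\sum_{j,j'\in R,\ j\ne j'}\alpha_{\kappa j}\alpha_{\kappa j'}=\sigma_\kappa^2-\sum_{j\in R}\alpha_{\kappa j}^2>\frac12 .$$

Indeed, the middle expression is at least $\sigma_\kappa^2-\sigma_\kappa/2$ for type 1, and at least two for type 2. The left hand side has expectation at most $(\mathbb E\,\sigma_\kappa)^2$, so the violation has probability at most $2\theta^2\eta_\kappa^2$. Altogether, $S$ is infeasible with probability at most $8\Delta\theta+2\Delta\theta^2<1/2$.

Next, call $t$ *bad* if it is not short or if $\sum_{j\in F_t}p_j>\lambda$. The event that $S\in X$ and $w_t(S)=1$ requires $O_t\subseteq S$ and $Z_t\cap S=\emptyset$. Its probability is therefore at most

$$\prod_{j\in O_t\setminus\{i,s\}}p_j\prod_{j\in Z_t\setminus\{i,s\}}(1-p_j).\tag{9}$$

If $t$ is not short, more than $\lambda$ of these factors are at most $1/2$. Moreover, (9) is at most $\exp(-\sum_{j\in F_t}p_j)$, because $p_j\le1-p_j\le e^{-p_j}$. So for bad $t$, it is less than $2^{-\lambda}=1/(2\tau)$.

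By the union bound, some outcome $S$ is feasible and has $w_t(S)=0$ for all bad $t$. As $i,s\in S$, some $t\in T_{is}$ has $w_t(S)=1$. This $t$ is not bad, which proves the lemma. □

**Proof of Theorem 5** Keep $i$ and $\xi$ fixed, and write $\nu:=\nu(N_i)$. Let $s\in N_i$. For each short $t\in T_{is}$, consider the non-negative vector

$$z^t:=\big(\sqrt{\xi_j}\,g^{ij}_t\big)_{j\in N_i\setminus E_s}.$$

There is at least one such $t$, by Lemma 8 with $d=0$. Let $z=\sum_t\delta_tz^t$ be the point of least Euclidean norm in the convex hull of these vectors.

We claim that $\|z\|_2\le\lambda/\theta$. If $z\ne0$, put $d:=z/\|z\|_2$. By minimality, $d^Tz^t\ge\|z\|_2$ for every short $t\in T_{is}$. For the $t$ provided by Lemma 8, Lemma 6 then gives

$$\|z\|_2\le d^Tz^t\le\sum_{j\in F_t}\sqrt{\xi_j}\,d_j\le\lambda/\theta .$$

Let $m^s$ be the combination of the columns of $G^i$ with the same coefficients $\delta_t$. Then

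$$m^s\in[0,1]^{N_i},\qquad m^s_s=1,\qquad\sum_{j\in N_i}\xi_j(m^s_j)^2\le\lambda^2/\theta^2+\xi(E_s).\tag{10}$$

Define a square matrix by $M_{js}:=\sqrt{\xi_j\xi_s}\,m^s_j$ for $j,s\in N_i$. It satisfies $\operatorname{rank}M\le\operatorname{rank}G^i$ and $\operatorname{tr}M=\nu$.

By (3), for each $\kappa$, the indices $s$ with $\alpha_{\kappa s}>1/4$ have total $\xi$-weight at most 16. Therefore

$$\sum_s\xi_s\,\xi(E_s)\le\sum_s\xi_s^2+16\sum_\kappa\xi(I_\kappa)\le17\Delta\nu .$$

In the wide case, $E_s=\{s\}$, and the left hand side is at most $\nu$. In both cases it is at most $\nu/\theta^2$. Together with (10), this bounds the Frobenius norm:

$$\|M\|_F^2\le(\lambda^2+1)\,\nu/\theta^2\le L^2\nu/\theta^2 .$$

If $\Pi$ is the orthogonal projection onto the column space of $M$, then

$$\nu^2=(\operatorname{tr}\Pi M)^2\le\|\Pi\|_F^2\,\|M\|_F^2=\operatorname{rank}M\cdot\|M\|_F^2 .$$

Thus $\operatorname{rank}G^i\ge\theta^2\nu(N_i)/L^2$. Summing over $i$ and applying Lemma 7 yields $\operatorname{rank}A\ge\theta^2\Phi/L^3$. □

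**Remark 1** The lower bounds also apply to many problems with equations. Suppose that the projection of $X$ onto $N'\subseteq N$ contains the feasible set of a regular packing problem with products $P'\subseteq P$. Every strong linearization of the BQP is then one of the packing problem, if the remaining variables are regarded as further variables.

**Remark 2** Some dependence on $\Delta$ is unavoidable in Theorem 5. Take two groups of $n/2\ge2$ variables, allow at most one variable per group to be one, and let $P$ consist of all pairs across the groups. Two set packing constraints describe this problem with $\Phi=n$ and $\Delta=1$, so $O(n\log^3n)$ equations suffice. Describing it by the pairwise inequalities $x_j+x_{j'}\le1$ gives $\Phi=n^2/4$.

### 5.3 The number of variables

The construction of Sect. 3 splits each product into many variables. For a cardinality constraint, this is necessary to almost the same extent.

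**Theorem 9** *Let $X=\{x\in\{0,1\}^n\mid\sum_jx_j\le k\}$ with $3\le k\le n$, and let $P$ contain all pairs.*

(a) *Every strong linearization with $|T_{ij}|=1$ for all pairs has at least $\binom n2$ constraints.*

(b) *Consider a strong linearization with $\tau$ linearization variables, and let $L=\log(8\tau)$. If $\tau\le(k-2)\binom n2/L^3$, then it has at least $\binom n2/L^2$ constraints.*

(c) *There is a strong linearization with $O(nk^2\log^3n)$ constraints and $O(n^2k\log^4n)$ variables.*

**Proof** (a) Let $T_{ij}=\{t\}$. Then $w_t(S)=1$ if and only if $i,j\in S$. As $k\ge3$, we get $O_t=\{i,j\}$ and $Z_t=\emptyset$. By Lemma 6, $g^{ij}$ is the unit vector of $t$. Different pairs have different variables, so $\operatorname{rank}A\ge\binom n2$.

(b) Call an ordered pair $(i,s)$ *thin* if $T_{is}$ has at most $(k-2)/L$ short elements. A short $t$ lies in $T_{is}$ for at most $L^2$ ordered pairs. Hence at most $\tau L^3/(k-2)\le\binom n2$ ordered pairs are not thin, and at least $\binom n2$ are thin.

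We claim that, for a thin pair, some short $t\in T_{is}$ has $|F_t|\le L$. Otherwise, choose $\lfloor\lambda\rfloor+1\le L$ elements of $F_t\setminus\{i,s\}$ for each short $t\in T_{is}$. The chosen elements form a set $U$ with $|U|\le k-2$.

Let $S$ consist of $i$, $s$ and a uniformly random subset of $U$. Then $S$ is always feasible. For each $t\in T_{is}$, the event $w_t(S)=1$ has probability less than $2^{-\lambda}$. For short $t$ this is due to the chosen elements, and for all other $t$ it is due to $O_t$. Hence some outcome has $w_t(S)=0$ for all $t\in T_{is}$. This contradicts $i,s\in S$ and proves the claim.

For each thin pair $(i,s)$, the matrix $G^i$ thus has a column with at most $L$ non-zero entries, one of them in row $s$. A basis chosen among these columns must have a non-zero entry in each such row. Consequently $\sum_i\operatorname{rank}G^i\ge\binom n2/L$, and Lemma 7 completes the proof.

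(c) Apply Theorem 2 to the single block $N$, with the family from the appendix. Each partition chosen there consists of cells that belong to one of at most $k$ maps $h$. Variables whose two patterns belong to different maps $h$ are therefore zero in all extensions used for Condition A, and we delete them.

The cells belonging to one $h$ form $O(\log^2n)$ partitions of $N$, and each partition has at most $2n$ patterns. So $O(k(n\log^2n)^2)$ variables remain. □

By part (a) and Remark 1, the strength theorem of Mallach (2021a) for right hand side two has no analogue for right hand side three in the original product variables. Under the equation $\sum_jx_j=k$, the necessary number of constraints jumps from $O(n)$ for $k=2$ to at least $\binom{n-3}2$ for $k=3$.

## 6 Example applications

In this section, the *optimum* is the least number of constraints of a strong linearization with at most $n^c$ variables, for a sufficiently large constant $c$. All examples have $\Delta\le2$. For their packing versions, Theorems 4 and 5 place the optimum within a factor $O(\log^3n)$ of $\Phi$.

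### 6.1 Cardinality and knapsack constraints

Let $P$ contain all pairs. For $\sum_jx_j\le k$ with $k\ge2$, we have

$$\Phi=n\min\{n-1,k^2\}.$$

The optimum has the same order, up to logarithmic factors, for the equation $\sum_jx_j=k$ with $2\le k\le n/2$. To see this, apply Remark 1 with $|N'|=n-k$.

The inductive linearization of the inequality has $2n$ constraints. Taking $k=\lfloor\sqrt n\rfloor$ thus shows that the exponent two in Corollary 3 cannot be lowered.

More generally, consider a quadratic knapsack problem with capacity $b$ and weights $0<a_1\le\dots\le a_n\le b/2$. Let $h$ be the largest index with

$$a_1^2+\dots+a_h^2\le b^2 .$$

Then $h\le\nu(N)\le h+1$, and so $nh/2\le\Phi\le2nh$. Hence the optimum is $nh$ up to logarithmic factors for every such weight vector. Appending the $2n$ inequalities of Mallach (2021a, Sect. 6.3) gives a relaxation at least as strong as the complete first RLT level.

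### 6.2 Degree-constrained subgraphs

Consider the subgraphs of the complete graph on $q\ge3$ vertices with all degrees at most $b\ge2$. Let $P$ consist of the pairs of adjacent edges. For each edge, the value of (3) is $2\min\{q-2,b^2\}$, so that

$$\Phi=q(q-1)\min\{q-2,b^2\}.$$

The standard linearization has $\Theta(q^3)$ constraints. Our upper bound remains valid under degree equations and connectivity requirements. It thus extends the saving obtained by Fischer and Helmberg (2013) for the quadratic traveling salesman problem from degree two to degrees of almost $\sqrt q$.

### 6.3 Capacitated clustering

Let $x_{uc}$ indicate that vertex $u$ of a graph is placed in cluster $c\in\{1,\dots,r\}$. Each vertex lies in at most one cluster, and each cluster holds at most $b\ge2$ vertices. The products are $x_{uc}x_{u'c}$ for all edges $\{u,u'\}$ and clusters $c$. Then

$$\Phi=r\sum_u\min\{\deg(u),b^2\}.$$

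Up to logarithmic factors, constraints can therefore be saved exactly at the vertices whose degree exceeds the squared cluster size. The upper bound also holds if every vertex must be assigned.

### 6.4 Computational aspects

The construction reduces the number of rows, and hence the size of a simplex basis, at the expense of more columns and non-zeros. Its constants and logarithmic factors are considerable, and we make no claim about solution times. If the random choice in Lemma 1 fails, Condition B still holds, but Condition A may not.

The number $\Phi$, on the other hand, is obtained from $n$ linear programs no larger than the original relaxation. For regular packing problems with small $\Delta$, it tells in advance, up to logarithmic factors, how compact a strong linearization can be.

## 7 Conclusion and outlook

Every inductive linearization has a strong counterpart. For bounded $\Delta$ and up to logarithmic factors, its cost per multiplied constraint is at most the squared ratio of the right hand side to the smallest coefficient. For regular packing problems with bounded $\Delta$, and for wide packing problems with all products, the squared linear program (3) determines the least number of constraints of a polynomial-size strong linearization up to logarithmic factors.

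Three questions remain open. The first concerns the exact logarithmic factors and the dependence on $\Delta$. The second is to find the right parameter for packing problems that are not regular, where a single large item can use up most of a capacity. The third is whether Theorem 5 survives if products may be arbitrary affine functions of the auxiliary variables. Our proof needs each product of value one to be carried by a single variable, since this gives the unit diagonal in (10).

## Appendix: small resolving families

**Proof of Lemma 1** It suffices to treat $J=N$ and $1\le k\le n$. Intersecting all cells with $J$ and discarding empty ones gives a family on $J$, and an $n$-resolving family is $k$-resolving for every $k$. Put $\ell:=\lceil\log n\rceil$ and $\Lambda:=\min\{k,6\ell\}$.

We first construct a list $H$ of maps on $N$ such that, for each $S$ with $|S|\le k$, some $h\in H$ has at most $\Lambda$ elements of $S$ in every fiber. If $k\le6\ell$, one constant map suffices.

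Otherwise, let $q:=\lceil k/\ell\rceil\le n$, and draw $k$ independent, uniformly random maps $h:N\to\{1,\dots,q\}$. For a fixed set of size $k$, one such map fails with probability at most

$$q\binom k{6\ell}q^{-6\ell}\le q\Big(\frac{ek}{6\ell q}\Big)^{6\ell}\le n\,2^{-6\ell}\le n^{-5}.$$

So the list fails for some set with probability at most $n^kn^{-5k}\le n^{-4}$.

Next, draw a list $H'$ of $(\Lambda+4)\ell$ independent, uniformly random maps $f:N\to\{1,\dots,\Lambda^2\}$. One such map is injective on a fixed set of size $\Lambda$ with probability at least $1-\binom\Lambda2/\Lambda^2\ge1/2$. Except with probability at most $n^\Lambda2^{-(\Lambda+4)\ell}\le n^{-4}$, every set of size at most $\Lambda$ is therefore mapped injectively by some $f\in H'$.

The cells are the non-empty intersections of a fiber of some $h\in H$ with a fiber of some $f\in H'$. Cells arising from different pairs $(h,f)$ are kept as separate copies.

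Given $S$ with $|S|\le k$, choose a suitable $h$. For each fiber $B$ of $h$, choose an $f$ that is injective on $S\cap B$, and split $B$ along the fibers of $f$. This partitions $N$ into cells that belong to $h$ and contain at most one element of $S$ each.

If $k\le6\ell$, there are at most $(k+4)\ell k^2\le10k^2\ell^2$ cells. Otherwise $q\le2k/\ell$, and there are at most

$$k\cdot q\cdot(6\ell+4)\ell\cdot36\ell^2\le720\,k^2\ell^3$$

cells. The probability that the construction fails for some $k\le n$ is at most $2n^{-3}\le1/n$. □
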